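\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\allowdisplaybreaks

\title{Schedule-Dependent Expressivity of Quantum Neural Networks:\\ the $\sqrt{D}$ Cost of Uploading All Features at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data re-uploading quantum neural network (QNN) is usually built from layers that upload all $D$ features at once. The most general such network is a quantum comb with this layer in every slot. The same rotation gates can instead be applied one feature at a time, with trainable gates in between. The two schedules have the same Fourier spectrum and the same number of encoding gates, and we ask whether they have the same power. They do not, and the gap is a factor $\sqrt D$. Every circuit that reads each feature $r$ times, in any order, is implemented exactly by a comb with at most $30r\sqrt D$ slots, and $r\sqrt D/2$ slots can be necessary even with constant error. Our main theorem shows that this gap persists, up to a factor $D^{o(1)}$, when the comb only has to predict a binary label from classical data. A circuit on polylogarithmically many qubits that reads each feature once can be almost perfectly accurate, while every comb with $D^{1/2-\delta}$ slots is at chance, whatever its width, gates and optimizer. The proof bounds the high-order derivatives of a comb's output, using only that the gates within a layer commute.
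\end{abstract}

\section{Introduction}

Quantum machine learning studies models that make predictions by measuring a quantum circuit~\cite{biamonte}. Classical data must first be written into gates, and the way this is done limits what a model can express. The standard choice is angle encoding, in which each feature is the angle of a single-qubit rotation. A \emph{data re-uploading} quantum neural network (QNN) repeats these rotations between trainable blocks~\cite{reupload}.

Zhu, Yao, Liu and Wang~\cite{zhu} observed that such a network is a \emph{quantum comb}: a trainable circuit board with $L$ slots, each receiving the same unitary $U(x)$ that uploads all $D$ features. Their stability bound depends on the encoding through $LD$, the number of encoding gates. They also propose to find the best QNN by optimizing over all combs.

A comb may have any width and any gates, but it fixes a \emph{schedule}: nothing happens between the rotations that make up one copy of $U(x)$. Many circuits instead place trainable gates between individual features~\cite{reupload,incremental,casas}. Neither the gate count $LD$ nor the Fourier spectrum sees this difference. We therefore ask:
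\begin{quote}
\emph{How many slots does a comb need to match a circuit that uploads its features one at a time?}
\end{quote}
If that circuit reads each feature once, the spectrum suggests one slot, while gate-by-gate simulation uses $D$. We show that the answer is $\sqrt D$. Our contributions are as follows.

\begin{itemize}
\item Any circuit that reads each feature at most $r$ times compiles exactly into a comb with at most $30r\sqrt D$ slots. Some such circuits need $r\sqrt D/2$ slots, even with constant error (cf.\ Sec.~\ref{sec:compile}).
\item A comb that only has to classify can still need $rD^{1/2-\delta}$ slots, for every $\delta>0$. With fewer slots, its correlation with the label is below any prescribed inverse polynomial (cf.\ Sec.~\ref{sec:classify}). This is our main result.
\item We determine the trade-off between the two schedules. When each feature is read once, allowing $q$ features per layer reduces the worst-case number of encoding layers by a factor of order $\sqrt q$ (cf.\ Sec.~\ref{sec:implications}).
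\end{itemize}

\subsection{Related Work}

Schuld, Sweke and Meyer~\cite{schuld} showed that repeating an encoding gate in sequence or in parallel gives the same Fourier spectrum. Encoding-dependent generalization bounds are stated in terms of that spectrum~\cite{caro,sen}, and the characterization of the reachable coefficients is listed as open in~\cite{sen}. Limitations in several variables are known for circuits with few qubits or parameters~\cite{yu,casas}, and so do not apply to combs. Periyasamy et al.~\cite{incremental} found numerically that interleaving features with trainable gates can help. The closest result is due to Jerbi et al.~\cite{jerbi}. They map re-uploading circuits to circuits with a single encoding stage, and prove that the number of extra qubits must grow essentially linearly with the number of encoding gates. We allow unlimited qubits and many stages, and count uploads. We know of no earlier lower bound on this overhead that grows with $D$.

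In query complexity, the limits of parallelism were studied in~\cite{zalka,jmw,gstw}. There each query may address any input position in superposition, whereas a slot here contains one fixed gate per feature. Bounded polynomials that quantum algorithms cannot match appear in~\cite{abp,ambainisbelovs}. Our hard function is itself a circuit output, so degree and sum-of-squares arguments cannot separate it from the outputs of combs.

We use several known ideas. The compilation combines the sine state of phase estimation~\cite{buzek}, the kernel inversion used for sum-of-squares hierarchies~\cite{fang,bach}, and oblivious amplitude amplification~\cite{berry}. The channel lower bound uses anticommuting observables, a standard example of measurement incompatibility~\cite{kunjwal}. The classification task is modeled on iterated Forrelation~\cite{forrelation}, and on the Gaussian distributions and interpolation used for it in~\cite{tal,bansal}. Following a circuit's state as a function of a random input is in the spirit of Zhandry's recording method~\cite{zhandry}. The main new tool is Proposition~\ref{prop:decay}.

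\section{Preliminary}

\subsection{Quantum computing basics and notations}

\textbf{Notations.}\quad We write $\|\cdot\|_2$ for the Euclidean or Hilbert--Schmidt norm, $\|\cdot\|_\infty$ for the operator norm, $\one$ for the identity, and $\ii$ for the imaginary unit. Hilbert spaces of circuits are finite dimensional. The constant $C_k$ depends only on $k$ and may change between occurrences.

\textbf{Encoding gates.}\quad Let $Y$ be the Pauli matrix and $R_y(x)=e^{-\ii xY/2}$. For $x\in\R^D$, the simultaneous upload is
\[
U(x)=R_y(x_1)\otimes\cdots\otimes R_y(x_D).
\]

\subsection{Quantum Neural Network}

The next definition covers both schedules, as well as trainable rescalings of the features.

\begin{definition}[Upload cost]
An \emph{encoding layer} is a unitary $\exp(-\frac{\ii}{2}\sum_{i=1}^D x_iH_i)$ with commuting Hermitian $H_1,\dots,H_D$. Its \emph{cost} is $\|\sum_iH_i^2\|_\infty^{1/2}$. A \emph{circuit} is a finite product of encoding layers and arbitrary data-independent unitaries. Its cost $\Lambda$ is the sum of the costs of its layers. Its \emph{output} is $f(x)=\bra{\Psi(x)}\cM\ket{\Psi(x)}$, where $\Psi(x)$ is the circuit applied to a fixed unit vector and $\cM$ is a fixed observable.
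\end{definition}

An \emph{$L$-slot comb} is a circuit with $L$ encoding layers, each equal to $U(x)\otimes\one$. Its cost is $L\sqrt D$. By the dilation theorem for combs~\cite{comb}, this includes mixed inputs, intermediate measurements and arbitrary channels between slots. It is the model of~\cite[Proposition~1]{zhu} with angle encoding.

A \emph{read-$r$ serial circuit} is a circuit in which each encoding layer is a single gate $R_y(x_i)$, and each feature occurs at most $r$ times. Its cost is at most $rD$. Every $r$-slot comb is a read-$r$ serial circuit, and the outputs of both have frequencies in $\{-r,\dots,r\}^D$.

Commutativity within a layer has two consequences. First, diagonalizing the $H_i$ jointly shows that, for any matrices $Q_i$,
\begin{equation}\label{eq:commute}
\Big\|\sum_iQ_i\otimes H_i\Big\|_\infty\le\Big\|\sum_iH_i^2\Big\|_\infty^{1/2}\max_{s\in\R^D,\ \|s\|_2=1}\Big\|\sum_is_iQ_i\Big\|_\infty .
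\end{equation}
Second, shifting $x$ by a constant or fixing some features gives a circuit of no greater cost, because the constant part of each layer factors out. Replacing $x$ by $\sigma x$, with $\sigma>0$, multiplies the cost by $\sigma$.

\paragraph{Basic setup.} Examples $(x,y)\in\R^D\times\{\pm1\}$ are drawn from a distribution $\mathbb D$. If $\|\cM\|_\infty\le1$, the measurement $(\one\pm\cM)/2$ predicts a label, and its error probability is the risk $\mathcal R(f)=\frac12(1-\E[yf(x)])$.

\section{Main Result}

Section~\ref{sec:compile} treats the simulation of a whole circuit, and Section~\ref{sec:classify} treats classification. Section~\ref{sec:implications} draws the consequences. Full proofs are in the appendix.

\subsection{Quantum Combs and Serial Circuits}\label{sec:compile}

\begin{theorem}[Exact compilation]\label{thm:upper}
For every read-$r$ serial circuit $V(x)$ on $D$ features, there is a comb with at most $30r\sqrt D$ slots that implements $V(x)$ exactly, up to a global phase, for all $x\in\R^D$. Its ancillas return to their initial state.
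\end{theorem}

\noindent\textit{Proof Sketch.} Phase estimation with $5r\sqrt D$ slots finds each feature with a symmetric error of variance at most $1/(r^2D)$. By Bernstein's inequality, averaging over this error changes a degree-$r$ trigonometric polynomial by a fraction at most $1/(2D)$ of its norm. The averaging over all $D$ features therefore has an inverse of norm at most $2$. This gives an exact block encoding of $V(x)/2$, and one round of amplitude amplification removes the factor $1/2$. See Appendix~\ref{app:upper}. \hfill$\blacksquare$

\medskip
The theorem counts slots, and makes no claim on the number of other gates. Its bound is optimal up to the constant.

\begin{theorem}[Lower bound for channels]\label{thm:channel}
For all $D,r\ge1$ there is a read-$r$ serial circuit $V$ with the following property. Suppose that a circuit, with its ancillas discarded, is within $1/10$ of the channel of $V(x)$ in diamond norm for every $x$. Then its cost is at least $rD/2$. In particular, a comb needs at least $r\sqrt D/2$ slots.
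\end{theorem}

\noindent\textit{Proof Sketch.} The serial circuit uses $x_i$ to rotate an observable $\gamma_0$ towards $\gamma_i$, where $\gamma_0,\dots,\gamma_D$ anticommute. The sum of these $D$ response rates is of order $rD$. Since $\|\sum_is_i\gamma_i\|_\infty=\|s\|_2$, inequality~\eqref{eq:commute} shows that one layer contributes at most its cost to this sum. See Appendix~\ref{app:channel}. \hfill$\blacksquare$

\subsection{Separation for Classification}\label{sec:classify}

Theorem~\ref{thm:channel} relies on an unknown quantum input, of which the comb has one copy. A classifier of classical data has no such handicap. It prepares its own states, may prepare many copies, and is free to compute the label in a different way. Nevertheless, the exponent stays the same.

\begin{theorem}[Lower bound for classification]\label{thm:main}
Fix $\delta\in(0,1)$ and $\alpha>0$. For all sufficiently large $D$ and all $r\ge1$, there is a distribution $\mathbb D$ on $\R^D\times\{\pm1\}$ such that:
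\begin{enumerate}
\item[(i)] Some read-$r$ serial circuit with real gates, on $(\log D)^{O_{\delta,\alpha}(1)}$ qubits and with $\|\cM\|_\infty\le1$, has
\[
\E[yf(x)]\ge1-D^{-\alpha}.
\]
\item[(ii)] Every circuit of cost at most $rD^{1-\delta}$, and in particular every comb with at most $rD^{1/2-\delta}$ slots, has
\[
|\E[yf(x)]|\le\|\cM\|_\infty D^{-\alpha}.
\]
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:upper}, a comb with $30r\sqrt D$ slots achieves (i), so the exponent $1/2$ is optimal.

The proof rests on a general property of circuits of low cost. Call a linear map $Q(s)=\sum_{i=1}^Ds_iQ_i$ \emph{flat} if the $Q_i$ are real symmetric matrices and
\[
\|Q(s)\|_\infty\le\|s\|_2/\sqrt D\qquad\text{for all }s\in\R^D.
\]
For a scalar function $F$, write $Q(\partial)^kF=\sum_{i_1,\dots,i_k}Q_{i_1}\cdots Q_{i_k}\,\partial_{i_1}\cdots\partial_{i_k}F$.

\begin{proposition}[Decay of derivatives]\label{prop:decay}
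Let $Q$ be flat, with matrices of size $p\times p$. Let $F$ be the output of a circuit with $\|\cM\|_\infty\le1$ and cost at most $\zeta\sqrt D$, where $0<\zeta\le1$. Then for every $k\ge1$ and a standard Gaussian vector $g\in\R^D$,
\begin{equation}
\big\|\E\,(Q(\partial)^kF)(g)\big\|_2\le C_k\sqrt p\;\zeta^{\log_2(1+k/2)}.
\end{equation}
\end{proposition}

\noindent\textit{Proof Sketch.} Gaussian integration by parts turns the left side into chains of $k$ matrix-valued creation and annihilation operators, acting on the final state. We move a chain backwards through the circuit. If it reaches the start intact, any annihilator kills it. It must therefore be cut by a commutator with some layer, and by~\eqref{eq:commute} this gains a factor $\zeta$. We bound one side of the cut by its norm, and continue with the side that has more annihilators. This can be repeated about $\log_2k$ times. See Appendix~\ref{app:decay}. \hfill$\blacksquare$

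\medskip
\noindent\textit{Proof Sketch of Theorem~\ref{thm:main}.} Take orthogonal $n\times n$ matrices $A_1,\dots,A_n$ for which $A(s)=\sum_is_iA_i$ has norm $O(\|s\|_2)$. Split the rescaled features into $k$ blocks $b_1,\dots,b_k\in\R^n$, and plant the label in one entry of the product $A(b_k)\cdots A(b_1)$. A serial circuit applies each factor by reading its block once, changing basis between consecutive features. On the other hand, the two classes are joined by a path of distributions along which $\E F$ changes only through $Q(\partial)^kF$, with $Q$ flat up to a constant. Proposition~\ref{prop:decay} makes this change negligible when $k$ is a large constant. See Appendices~\ref{app:planted} and~\ref{app:main}. \hfill$\blacksquare$

\subsection{Depth Trade-off and its Implications}\label{sec:implications}

\begin{corollary}[Features per layer]\label{cor:tradeoff}
Let $1\le q\le D$, and allow encoding layers that apply $R_y$ gates to at most $q$ distinct features, one gate each. Every read-once serial circuit can be implemented exactly with at most $60D/\sqrt q$ such layers. For $r=1$, the channel of Theorem~\ref{thm:channel} needs at least $D/(2\sqrt q)$ layers, and beating the bound in Theorem~\ref{thm:main}(ii) needs more than $D^{1-\delta}/\sqrt q$ layers.
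\end{corollary}

\begin{proof}
Cut the circuit into at most $\lceil D/q\rceil\le2D/q$ pieces with at most $q$ features each, and apply Theorem~\ref{thm:upper} to each piece. The lower bounds hold because each layer costs at most $\sqrt q$.
\end{proof}

\paragraph{Gate count and expressivity.} For $r=1$, the task of Theorem~\ref{thm:main} is solved with at most $D$ encoding gates. A comb needs $LD>D^{3/2-\delta}$ of them. Thus the factor $LD$ in the bound of~\cite{zhu} can grow by almost $\sqrt D$ only because the network is put in layered form.

\paragraph{Optimal combs and stable training.} Part (ii) holds for every comb, including the optimum of a semidefinite program over all combs with the given number of slots. That optimum can be at chance while a circuit with fewer encoding gates is almost perfect. Stable training cannot even fit the sample. Suppose an algorithm returns such a comb, with $\|\cM\|_\infty\le1$, and is $\beta_m$-uniformly stable in the sense of~\cite{zhu} for the loss $(1-yf)/2$. Its expected generalization gap is at most $2\beta_m$~\cite{hardt}, so its expected training loss is at least $\frac12-\frac12D^{-\alpha}-2\beta_m$.

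\paragraph{Shots and rescaling.} Running an $L$-slot comb $S$ times and post-processing the outcomes is an $SL$-slot comb. The lower bound therefore applies to the total number of uploads per prediction. Since $\alpha$ is arbitrary, the task can also be chosen to defeat observables of any prescribed polynomial norm. Trainable input weights in $[-1,1]$ do not increase the cost. The theorem does not cover nonlinear classical preprocessing, or the sign of an exactly known but tiny expectation value.

\section{Conclusion and Future Work}

The order of the encoding gates is a resource that the Fourier spectrum and the gate count do not record. In the worst case, uploading $D$ features together instead of one at a time multiplies the number of uploads by $\Theta(\sqrt D)$ for channels and by $D^{1/2-o(1)}$ for classifiers.

We have not removed the factor $D^{o(1)}$. It comes from the logarithm in Proposition~\ref{prop:decay}, which forces $k$ to be exponential in $1/\delta$ and makes Theorem~\ref{thm:main} an asymptotic statement. Our hard circuits also have width growing with $D$, and the overhead for a serial circuit on a single qubit remains open.

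\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\textbf{\large Appendix}\end{center}

The following symbols recur in the proofs.
\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$D$, $r$, $L$ & Number of features, reads per feature, and slots\\
$\Lambda$ & Upload cost of a circuit\\
$k$, $n$ & Number and size of the blocks in the hard task\\
$\kappa$ & $1+\log_2n$\\
$A(s)$ & $\sum_is_iA_i$, with the matrices of Lemma~\ref{lem:matrices}\\
$Q(T)$ & $\sum_iQ_i\otimes T_i$, for a tuple of operators $T=(T_i)$\\
$\partial_i$, $\partial_i^*$ & Gaussian annihilation and creation operators\\
\bottomrule
\end{tabular}
\end{center}

\section{Auxiliary Lemmas}

\paragraph{Lemmas on products of rotations.} The first lemma is a standard net argument.

\begin{lemma}\label{lem:matrices}
For $n\ge3$ there are real orthogonal $n\times n$ matrices $A_1,\dots,A_n$ such that $\|A(s)\|_\infty\le8\|s\|_2$ for all $s\in\R^n$.
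\end{lemma}

\begin{proof}
Draw the $A_i$ independently from the Haar measure, and fix real unit vectors $s,u,v$. The variable $u^TA_iv$ is distributed as a coordinate of a uniform unit vector, so $\E e^{t u^TA_iv}\le e^{t^2/(2n)}$. Hence $\Pr[|u^TA(s)v|>4]\le2e^{-8n}$. The unit sphere has a $1/6$-net of size at most $13^n$, and $2\cdot13^{3n}e^{-8n}<1$. So some choice has $|u^TA(s)v|\le4$ for all $s,u,v$ in the net. The supremum $S$ over all unit vectors then satisfies $S\le4+3S/6$.
\end{proof}

Fix these matrices, with $n$ a power of two. On $\C^2\otimes\C^n$ let
\[
\Omega_i=\ket1\bra0\otimes A_i-\ket0\bra1\otimes A_i^T,\qquad
\Omega(\xi)=\sum_i\xi_i\Omega_i,\qquad
W(\xi)=e^{\xi_n\Omega_n}\cdots e^{\xi_1\Omega_1}.
\]
The gate $e^{\xi_i\Omega_i}$ is $R_y(2\xi_i)\otimes\one$ conjugated by a controlled $A_i$. Also $\|\Omega(\xi)\|_\infty=\|A(\xi)\|_\infty\le8\|\xi\|_2$.

\begin{lemma}[Linearization]\label{lem:linear}
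For all $\xi\in\R^n$, we have $\|W(\xi)-\one-\Omega(\xi)\|_\infty\le640\kappa^2\|\xi\|_2^2$.
\end{lemma}

\begin{proof}
If $\|\xi\|_2\ge1/(16\kappa)$, the left side is at most $2+8\|\xi\|_2\le640\kappa^2\|\xi\|_2^2$.

Otherwise, let $\xi_I$ be $\xi$ with the entries outside $I$ set to zero, and put $E_I=W(\xi_I)-\one-\Omega(\xi_I)$. We show by induction that
\[
\|E_I\|_\infty\le128(h+1)\|\xi_I\|_2^2
\]
for each dyadic interval $I$ of length $2^h$. For $h=0$ this is Taylor's theorem. If $I$ has halves $I'$ and $I''$, then
\[
E_I=E_{I'}+E_{I''}+(W(\xi_{I''})-\one)(W(\xi_{I'})-\one).
\]
The induction hypothesis gives $\|W(\xi_{I'})-\one\|_\infty\le8\|\xi_{I'}\|_2+128\kappa\|\xi_{I'}\|_2^2\le16\|\xi_{I'}\|_2$, and likewise for $I''$. The last term therefore has norm at most $256\|\xi_{I'}\|_2\|\xi_{I''}\|_2\le128\|\xi_I\|_2^2$. This completes the induction, and $h=\log_2n$ gives the lemma.
\end{proof}

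\paragraph{A lemma from Gaussian analysis.} We work with finite sums of functions of the form (polynomial in $g$)$\,\times\,e^{\ii s\cdot g}$, with $s$ real and values in a finite-dimensional Hilbert space. The norm is $\|\Phi\|^2=\E\|\Phi(g)\|_2^2$ for a standard Gaussian $g\in\R^D$. For an array of such functions, we sum the squared norms of the entries. The adjoint of the \emph{annihilator} $\partial_i$ is the \emph{creator} $\partial_i^*=g_i-\partial_i$, and $[\partial_i,\partial_i^*]=1$. Let $\dd\Phi$ be the array $D^{-1/2}(\partial_i\Phi)_{i\le D}$.

\begin{lemma}\label{lem:ladder}
Let $Q$ be flat with $p\times p$ matrices, and let $\Phi$ take values in $\C^p\otimes\mathcal H$. For $Z=Q(\partial)$ and for $Z=Q(\partial^*)$,
\[
\|Z\Phi\|\le\|\Phi\|+2\|\dd\Phi\|.
\]
\end{lemma}

\begin{proof}
The operator $X_i=\partial_i+\partial_i^*$ is multiplication by $g_i$. Flatness, applied pointwise, gives $\|Q(X)\Phi\|^2\le D^{-1}\sum_i\|X_i\Phi\|^2$.

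Now let $P_i=\partial_i-\partial_i^*$. Multiplication by the square root of the Gaussian density is an isometry into Lebesgue $L^2$ that turns $P_i$ into $2\partial_i$. The Fourier transform turns this into multiplication by $2\ii s_i$. So the same inequality holds with $P$ in place of $X$.

Adding the two inequalities and using the parallelogram law gives
\[
\|Q(\partial)\Phi\|^2+\|Q(\partial^*)\Phi\|^2\le\frac1D\sum_i\big(\|\partial_i\Phi\|^2+\|\partial_i^*\Phi\|^2\big)=\|\Phi\|^2+2\|\dd\Phi\|^2.\qedhere
\]
\end{proof}

\section{Proof of Main Theory}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $\mathcal P$ be the space of matrix-valued trigonometric polynomials of degree at most $r$ in each variable, with norm $\sup_x\|\cdot\|_\infty$. The matrix $e^{\ii x/2}R_y(x)$ has frequencies $0$ and $1$. After multiplying by a global phase, we may therefore assume $V\in\mathcal P$.

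\paragraph{Inverting the estimation error.} Put $\ell=\lfloor5r\sqrt D\rfloor$ and
\[
w_\nu=\sqrt{\frac2{\ell+2}}\,\sin\frac{\pi(\nu+1)}{\ell+2},\qquad\nu=0,\dots,\ell.
\]
This is the top unit eigenvector of a path graph, and $\sum_\nu w_\nu w_{\nu+1}=\cos\frac\pi{\ell+2}$. Let $\xi\in[-\pi,\pi]$ have the even density $|\sum_\nu w_\nu e^{\ii\nu\xi}|^2/(2\pi)$. Since $\xi^2\le\frac{\pi^2}2(1-\cos\xi)$,
\[
\E\xi^2\le\frac{\pi^2}2\Big(1-\cos\frac\pi{\ell+2}\Big)\le\frac{\pi^4}{4(\ell+2)^2}\le\frac1{r^2D}.
\]
Define $\mathcal K_i$ on $\mathcal P$ by $(\mathcal K_iG)(x)=\E\,G(x+\xi e_i)$. Bernstein's inequality, applied to the matrix elements between unit vectors, gives $\|\partial_i^2G\|\le r^2\|G\|$. Taylor's theorem and $\E\xi=0$ then give $\|\mathcal K_i-\mathrm{id}\|\le1/(2D)$. Thus $\mathcal K=\mathcal K_1\cdots\mathcal K_D$ has an inverse of norm at most $(1-\frac1{2D})^{-D}\le2$. Let $G=\frac12\mathcal K^{-1}V$, so that $\|G\|\le1$.

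\paragraph{Block encoding.} On a register with basis $\ket\nu$, $\nu\in\{0,\dots,\ell\}^D$, let $\Delta(x)\ket\nu=e^{\ii\sum_i(\nu_i-\ell/2)x_i}\ket\nu$. This unitary takes $\ell$ slots. In slot $t$, coherently put qubit $i$ in the $-1$ eigenvector of $Y$ if $t\le\nu_i$ and in the $+1$ eigenvector otherwise, and undo the preparation afterwards. Exchanging the two eigenvectors implements $\Delta(x)^\dagger$.

Let $\widehat G(\omega)$ be the Fourier coefficients of $G$. The block Toeplitz matrix
\[
\mathcal T=\sum_{\nu,\nu'}\ket{\nu'}\bra\nu\otimes\widehat G(\nu-\nu')
\]
is the compression of multiplication by $G$ to the span of the functions $e^{-\ii\nu\cdot x}$. Hence it is a contraction. With $\ket w=(\sum_\nu w_\nu\ket\nu)^{\otimes D}$,
\[
\bra w\Delta(x)^\dagger\,\mathcal T\,\Delta(x)\ket w=\sum_\omega\Big(\prod_i\E e^{\ii\omega_i\xi}\Big)\widehat G(\omega)e^{\ii\omega\cdot x}=(\mathcal KG)(x)=\tfrac12V(x).
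\]
Dilate $\mathcal T$ to a unitary with one extra qubit. We obtain a unitary $\mathcal B(x)$ whose block on a fixed ancilla state is $K=V(x)/2$. Both $\mathcal B$ and $\mathcal B^\dagger$ take $2\ell$ slots.

\paragraph{Amplification.} Let $\Pi$ project onto that ancilla state, and let $S=2\Pi-\one$. The corresponding block of $\mathcal BS\mathcal B^\dagger S\mathcal B$ is $4KK^\dagger K-3K=-V(x)$. This block is unitary, so the ancillas are restored. The number of slots is $6\ell\le30r\sqrt D$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:channel}}\label{app:channel}

Let $\gamma_0,\dots,\gamma_D$ be pairwise anticommuting Pauli strings. Put $V_i=\exp(rx_i\gamma_0\gamma_i/2)$ and $V=V_1\cdots V_D$. Each $\ii\gamma_0\gamma_i$ is a traceless Hermitian unitary, hence conjugate to $Y\otimes\one$. So $V$ is a read-$r$ serial circuit. We have $V_i^\dagger\gamma_0V_i=\cos(rx_i)\gamma_0+\sin(rx_i)\gamma_i$, and $V_i$ commutes with $\gamma_j$ for $j\ne0,i$. The coefficient of $\gamma_i$ in $V^\dagger\gamma_0V$ is therefore
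\[
v_i(x)=\sin(rx_i)\prod_{j<i}\cos(rx_j),\qquad i=1,\dots,D.
\]

Apply a simulating circuit of cost $\Lambda$ to half of a maximally entangled state. Let $\Psi(x)$ be the final state, including the ancillas and the untouched reference system. Let $f_i(x)$ be the expectation of $\gamma_i^T\otimes\gamma_0$, where the first factor acts on the reference and the second on the output. For the ideal channel this expectation is $v_i(x)$. Since $\|\sum_is_i\gamma_i^T\|_\infty=\|s\|_2$, the diamond-norm assumption gives
\begin{equation}\label{eq:close}
\Big|\sum_is_i\big(f_i(x)-v_i(x)\big)\Big|\le\|s\|_2/10\qquad\text{for all }s,x\in\R^D.
\end{equation}

The $\gamma_i^T$ commute with every gate. By the product rule, $\sum_i\gamma_i^T\partial_i\Psi$ is thus a sum of one term per layer, obtained by inserting $-\frac\ii2\sum_i\gamma_i^T\otimes H_i$ at that layer. By~\eqref{eq:commute}, its norm is at most $\Lambda/2$. Hence
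\[
\sum_i\partial_if_i=2\operatorname{Re}\Big\langle\gamma_0\Psi,\sum_i\gamma_i^T\partial_i\Psi\Big\rangle\le\Lambda .
\]

Let $g$ be standard Gaussian and $\sigma=1/(r\sqrt D)$. Integration by parts gives $\E\sum_ig_if_i(\sigma g)\le\sigma\Lambda$. On the other hand,
\[
\E\sum_{j=1}^Dg_jv_j(\sigma g)=\sum_{j=1}^DD^{-1/2}e^{-j/(2D)}\ge e^{-1/2}\sqrt D.
\]
Together with~\eqref{eq:close}, this yields $\sigma\Lambda\ge(e^{-1/2}-\frac1{10})\sqrt D>\sqrt D/2$. So $\Lambda\ge rD/2$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:decay}}\label{app:decay}

\paragraph{Setup.} Write $g=k^{-1/2}(g_1+\dots+g_k)$ with independent standard Gaussian vectors $g_j\in\R^D$. Let $\partial_{j,i}$ and $\partial_{j,i}^*$ be the operators for the coordinate $g_{j,i}$. Integrating by parts once in each $g_j$ gives
\begin{equation}\label{eq:ibp}
\E\,(Q(\partial)^kF)(g)=k^{k/2}\,\E\big[F(g)\,Q(g_1)\cdots Q(g_k)\big].
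\end{equation}

Run each encoding layer continuously, for a time equal to its cost. This defines states $\Psi_t(g_1,\dots,g_k)$ for $0\le t\le\Lambda$, with $\Psi_0$ constant. Inside a layer,
\[
\frac{d}{dt}\Psi_t=-\ii\mathcal G\Psi_t,\qquad\mathcal G=\frac1{2\sqrt k}\sum_{j,i}g_{j,i}H_i,
\]
where the $H_i$ commute and are now normalized so that $\sum_iH_i^2\le\one$. We will use
\begin{equation}\label{eq:comm}
[\partial_{j,i},\mathcal G]=-[\partial^*_{j,i},\mathcal G]=\frac{H_i}{2\sqrt k},\qquad\|Q(H)\|_\infty\le D^{-1/2}.
\end{equation}
The inequality follows from~\eqref{eq:commute} and flatness.

A \emph{word} is a choice, for each $j\le k$, of a letter $Z_j\in\{Q(\partial_{j,\cdot}),Q(\partial^*_{j,\cdot})\}$. A letter is a symmetric $p\times p$ matrix whose entries are operators in the variable $g_j$. Entries of different letters commute with each other, and with every constant operator on the circuit's Hilbert space.

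Fix a word. For an interval $I\subseteq\{1,\dots,k\}$, let $Z_I$ be the ordered matrix product of its letters, with $Z_\emptyset$ the $p\times p$ identity. Let $a(I)$ count the annihilating letters in $I$, and put $\lambda(I)=\log_2(1+a(I))$. For a set $J\subseteq\{1,\dots,k\}$ disjoint from $I$, let $\dd_J$ apply $\dd$ in each variable $g_j$ with $j\in J$. Define
\[
N_t(I,J)=\|\dd_JZ_I\Psi_t\|,
\]
where $Z_I\Psi_t$ is the $p\times p$ array obtained by applying each entry of $Z_I$ to $\Psi_t$. Data-independent unitaries do not change these norms.

\paragraph{Halving argument.} We claim that, with $C=1+k3^k$,
\begin{equation}\label{eq:claim}
N_t(I,J)\le C^{|I|+|J|}\sqrt p\;\zeta^{\lambda(I)}\qquad\text{for all }0\le t\le\Lambda .
\end{equation}
We use induction on $|I|+|J|$. The case $I=J=\emptyset$ is immediate.

At time zero the state is constant, so $N_0(I,J)=0$ unless $J=\emptyset$ and $a(I)=0$. In that case flatness gives $N_0(I,\emptyset)^2=\E\|\prod_{j\in I}Q(g_j)\|_2^2\le p$. In all cases,
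\begin{equation}\label{eq:start}
N_0(I,J)\le\sqrt p\;\zeta^{\lambda(I)}.
\end{equation}

Since $\mathcal G$ is Hermitian at each point, $\frac d{dt}N_t^2\le2N_t\,\|[\dd_JZ_I,\mathcal G]\Psi_t\|$. Therefore
\begin{equation}\label{eq:duhamel}
N_t(I,J)\le N_0(I,J)+\int_0^t\big\|[\dd_JZ_I,\mathcal G]\Psi_u\big\|\,du .
\end{equation}
By~\eqref{eq:comm}, the commutator is a sum of at most $k$ terms, one for each $j\in I\cup J$. We bound them, dropping the factor $1/(2\sqrt k)\le1$.

If $j\in J$, the array $D^{-1/2}(\partial_{j,i})_i$ is replaced by $D^{-1/2}(H_i)_i$. The term has norm at most $D^{-1/2}N_u(I,J\setminus\{j\})$.

If $j\in I$, let $I^-$ and $I^+$ be the parts of $I$ before and after $j$. Up to sign, the term is
\[
\Xi=Z_{I^-}\,Q(H)\,Z_{I^+}\,\dd_J\Psi_u .
\]
Remove the letters of $I^-$ from the left, one at a time, using Lemma~\ref{lem:ladder} in the corresponding variable. Each new factor $\dd$ commutes with all remaining factors. Then remove $Q(H)$ using~\eqref{eq:comm}. This gives
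\begin{equation}\label{eq:cut}
\|\Xi\|\le D^{-1/2}\sum_{J'\subseteq I^-}2^{|J'|}N_u(I^+,J\cup J')\le3^kD^{-1/2}\max_{J'\subseteq I^-}N_u(I^+,J\cup J').
\end{equation}
The factors of $\Xi$ are symmetric matrices, and entries of different factors commute. Transposing the $p\times p$ array therefore reverses their order, and it preserves the norm. So~\eqref{eq:cut} also holds with $I^-$ and $I^+$ exchanged.

Now $(1+a(I^-))+(1+a(I^+))\ge1+a(I)$. Thus one of the two parts has $\lambda\ge\lambda(I)-1$, and we use the version of~\eqref{eq:cut} that keeps this part.

Every pair on the right of these bounds has total size at most $|I|+|J|-1$. By induction and $\zeta\le1$, the integrand in~\eqref{eq:duhamel} is at most
\[
k3^kD^{-1/2}\,C^{|I|+|J|-1}\sqrt p\;\zeta^{\lambda(I)-1}.
\]
Integrating over a time at most $\zeta\sqrt D$ and adding~\eqref{eq:start} proves~\eqref{eq:claim}.

\paragraph{Summing over words.} Let $\Psi$ be the final state and $Z=Z_{\{1,\dots,k\}}$. Since $g_{j,i}=\partial_{j,i}+\partial^*_{j,i}$, the expectation on the right of~\eqref{eq:ibp} is the sum, over all $2^k$ words, of the matrices with entries $\langle\cM\Psi,Z_{uv}\Psi\rangle$. Here the inner product includes the Gaussian average.

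Suppose a word has at least $k/2$ annihilating letters. By Cauchy--Schwarz in each entry and~\eqref{eq:claim}, its matrix has Hilbert--Schmidt norm at most $C^k\sqrt p\,\zeta^{\log_2(1+k/2)}$. For any other word, write the entry as $\langle Z_{uv}^*\Psi,\cM\Psi\rangle$. The $Q_i$ are real, so $Z_{uv}^*$ is the $(u,v)$ entry of the word with annihilators and creators exchanged. That word has at least $k/2$ annihilating letters, and the same bound applies. The proposition follows with $C_k=k^{k/2}2^kC^k$. \hfill$\blacksquare$

\subsection{The planted distribution}\label{app:planted}

Fix $k\ge2$ and a power of two $n\ge4$. For $\mathbf i=(i_1,\dots,i_k)$, write $A_{\mathbf i}=A_{i_k}\cdots A_{i_1}$. Each $A_{\mathbf i}e_1$ is a unit vector. By averaging, some basis vector $e_c$ satisfies
\begin{equation}\label{eq:theta}
\Theta:=n^{1-k}\sum_{\mathbf i}(e_c^TA_{\mathbf i}e_1)^2\ge1 .
\end{equation}
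Number the blocks of $(\R^n)^{k+1}$ by $0,\dots,k$, and put $u=(e_1,0,\dots,0)$ and $v=(0,\dots,0,e_c)$. For $\phi\in[0,\pi]$, let $\psi$ and $\psi'$ be independent Gaussian vectors in this space, with identity covariance and means
\[
\mu=\sqrt n\,(u+v\cos\phi),\qquad\mu'=\sqrt n\,v\sin\phi .
\]
With an independent standard Gaussian $g\in\R^{kn}$, define $b=(b_1,\dots,b_k)=g+h$, where
\[
h_{j,i}=\frac1{\sqrt n}\Big(\psi_j^TA_i\psi_{j-1}+\psi_j'^{\,T}A_i\psi'_{j-1}\Big).
\]
Write $\E_\phi$ for expectation under this law. The two classes will be $\phi=0$ and $\phi=\pi$.

\begin{lemma}[Circuits of low cost cannot separate the classes]\label{lem:hard}
Let $F(b)$ be the output of a circuit on $kn$ features, with $\|\cM\|_\infty\le1$ and cost at most $\zeta\sqrt{kn}$, where $0<\zeta\le1$. Then
\[
|\E_0F(b)-\E_\pi F(b)|\le C_k\,n^{3/2}\zeta^{\log_2(1+k/2)} .
\]
\end{lemma}

\begin{proof}
For $s=(s_1,\dots,s_k)\in\R^{kn}$, let $Q(s)$ be the symmetric matrix of size $(k+1)n$ whose $(j,j-1)$ block is $A(s_j)/\sqrt n$, whose $(j-1,j)$ block is its transpose, and whose other blocks vanish. Then $\|Q(s)\|_\infty\le16\|s\|_2/\sqrt n$, so $Q/(16\sqrt k)$ is flat. Moreover,
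\[
s\cdot h=\tfrac12\psi^TQ(s)\psi+\tfrac12\psi'^{\,T}Q(s)\psi' .
\]

Fix $s$. Put $\chi=e^{\ii s\cdot b}$ and $R=(\one-\ii Q(s))^{-1}$, which is a symmetric matrix. Gaussian integration by parts gives $\E_\phi[(\psi-\mu)\chi]=\ii Q(s)\,\E_\phi[\psi\chi]$, and similarly for $\psi'$. Hence
\begin{equation}\label{eq:stein}
\E_\phi[\psi\chi]=R\mu\;\E_\phi\chi,\qquad\E_\phi[\psi'\chi]=R\mu'\;\E_\phi\chi .
\end{equation}
Differentiate the Gaussian densities in $\phi$, writing dots for derivatives. By~\eqref{eq:stein},
\[
\frac d{d\phi}\E_\phi\chi=\big[\dot\mu^T(R-\one)\mu+\dot\mu'^{\,T}(R-\one)\mu'\big]\E_\phi\chi=-n\sin\phi\;(u^TRv)\,\E_\phi\chi .
\]
Here the two terms containing $v^T(R-\one)v$ cancel, and $u^Tv=0$.

The vectors $u$ and $v$ lie $k$ blocks apart, so $u^TQ(s)^tv=0$ for $0\le t<k$. The identity $R=\sum_{t<k}(\ii Q(s))^t+(\ii Q(s))^kR$ thus gives $u^TRv=u^T(\ii Q(s))^kRv$. The second formula in~\eqref{eq:stein} now yields
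\[
\frac d{d\phi}\E_\phi\chi=-\sqrt n\;\E_\phi\big[u^T(\ii Q(s))^k\psi'\,\chi\big].
\]
A circuit output is a finite linear combination of the functions $e^{\ii s\cdot b}$. By linearity,
\[
\frac d{d\phi}\E_\phi F(b)=-\sqrt n\;\E_\phi\big[u^T\,(Q(\partial)^kF)(g+h)\,\psi'\big].
\]
Condition on $\psi$ and $\psi'$, and apply Proposition~\ref{prop:decay} to the shifted output $F(\cdot+h)$. Since $\E_\phi\|\psi'\|_2\le\sqrt{(k+2)n}$, the derivative has absolute value at most $C_kn^{3/2}\zeta^{\log_2(1+k/2)}$. Integrating over $\phi$ completes the proof.
\end{proof}

\begin{lemma}[A serial circuit separates the classes]\label{lem:easy}
Let $\epsilon=\kappa^{-3}$ and $\sigma=2\epsilon/(r\sqrt n)$, and suppose that $n$ is large enough in terms of $k$. There is a read-$r$ serial circuit with real gates, on $k+\log_2n$ qubits and with $\|\cM\|_\infty=1$, whose output $f_0$ satisfies
\[
\E_0f_0(\sigma b)\ge\epsilon^k,\qquad\E_\pi f_0(\sigma b)\le-\epsilon^k .
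\]
\end{lemma}

\begin{proof}
Use $k$ flag qubits and a register $\C^n$, starting in $\ket{0^k,e_1}$. For $j=1,\dots,k$, apply $W_j=W(rx_j/2)$ to flag $j$ and the register, where $x_j\in\R^n$ is the $j$-th block of features. This reads each feature $r$ times. Measure $\cM=\ket{0^k,e_1}\bra{1^k,e_c}+\ket{1^k,e_c}\bra{0^k,e_1}$. All amplitudes are real, so
\begin{equation}\label{eq:f0}
f_0=2\,\Big(e_1^T\bra0W_k\ket0\cdots\bra0W_1\ket0e_1\Big)\Big(e_c^T\bra1W_k\ket0\cdots\bra1W_1\ket0e_1\Big).
\end{equation}

At $x=\sigma b$ we have $W_j=W(\epsilon b_j/\sqrt n)$. Let $B=1+\max_j\|b_j\|_2/\sqrt n$. Lemma~\ref{lem:linear} and $\kappa^2\epsilon=1/\kappa$ give, in operator norm,
\[
\bra0W_j\ket0=\one+O(B^2/\kappa),\qquad\bra1W_j\ket0=\epsilon\Big(\frac{A(b_j)}{\sqrt n}+O(B^2/\kappa)\Big).
\]
Also $\|A(b_j)\|_\infty/\sqrt n\le8B$. Substituting in~\eqref{eq:f0} gives
\[
\big|f_0(\sigma b)-2\epsilon^kT(b)\big|\le C_k\,\epsilon^kB^{4k}/\kappa,\qquad T(b):=n^{-k/2}e_c^TA(b_k)\cdots A(b_1)e_1 .
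\]
By Lemma~\ref{lem:matrices}, $\|h_j\|_2\le8(\|\psi\|_2^2+\|\psi'\|_2^2)/\sqrt n$. Every fixed moment of $\|g\|_2/\sqrt n$, $\|\psi\|_2/\sqrt n$ and $\|\psi'\|_2/\sqrt n$ is bounded independently of $n$ and $\phi$. Hence $\E_\phi B^{4k}\le C_k$.

It remains to compute $\E_\phi T$. Expand $\prod_{j=1}^kb_{j,i_j}$, choosing in each factor the term with $g$, with $\psi$, or with $\psi'$. A product containing $g$ has mean zero. If factors $j$ and $j+1$ make different choices between $\psi$ and $\psi'$, then the centered vector $\psi_j$ occurs linearly, and the mean is again zero. The product using only $\psi'$ has mean zero because $\psi'_0$ is centered. In the remaining product, $\E\psi_j\psi_j^T=\one$ for $0<j<k$. Therefore
\[
\E_\phi\prod_{j=1}^kb_{j,i_j}=n^{-k/2}(\E_\phi\psi_k)^TA_{\mathbf i}(\E_\phi\psi_0)=n^{1-k/2}\cos\phi\;e_c^TA_{\mathbf i}e_1 .
\]
It follows that $\E_\phi T=\Theta\cos\phi$, and so $|\E_\phi f_0(\sigma b)-2\epsilon^k\Theta\cos\phi|\le C_k\epsilon^k/\kappa$. By~\eqref{eq:theta}, the lemma holds once $\kappa\ge C_k$.
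\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Choose a constant $k\ge2$ with $\frac\delta2\log_2(1+k/2)\ge\alpha+2$. Let $\tau=\kappa^{6k+2}$, and take $n$ to be the largest power of two with $\tau kn\le D$. Then $n\ge D/(\log D)^{O_k(1)}$. Let $\epsilon$ and $\sigma$ be as in Lemma~\ref{lem:easy}.

To sample from $\mathbb D$, first draw $y$ uniformly from $\{\pm1\}$. Then draw $\tau$ independent copies of $\sigma b$, with $\phi=0$ if $y=1$ and $\phi=\pi$ if $y=-1$. Let $x$ be their concatenation, padded with zeros to length $D$.

\paragraph{Proof of (i).} Run the circuit of Lemma~\ref{lem:easy} on each copy, on separate qubits. Measure $(\one\pm\cM)/2$ on each, and return the majority outcome. This is a read-$r$ serial circuit on $\tau(k+\log_2n)$ qubits, and the majority is described by an observable of norm at most one. Given $y$, the $\tau$ outcomes are independent signs, and each has correlation at least $\epsilon^k$ with $y$. By Hoeffding's inequality, the majority is wrong or tied with probability at most $\exp(-\tau\epsilon^{2k}/2)=e^{-\kappa^2/2}$. Thus $\E[yf]\ge1-2e^{-\kappa^2/2}\ge1-D^{-\alpha}$ for large $D$.

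\paragraph{Proof of (ii).} By scaling, assume $\|\cM\|_\infty\le1$. Let $f$ have cost $\Lambda\le rD^{1-\delta}$. Change the copies from $\phi=0$ to $\phi=\pi$ one at a time. With all other features fixed, $f$ is a circuit output in the variable $b$ of the current copy, with cost at most $\sigma\Lambda$. For large $D$,
\[
\frac{\sigma\Lambda}{\sqrt{kn}}\le\frac{2D^{1-\delta}}n\le D^{-\delta/2}.
\]
Apply Lemma~\ref{lem:hard} with $\zeta=D^{-\delta/2}$ to each of the $\tau$ changes. Since $\tau n^{3/2}\le D^{3/2}$,
\[
|\E[yf]|=\tfrac12\big|\E[f\mid y=1]-\E[f\mid y=-1]\big|\le C_k\,D^{3/2}D^{-\alpha-2}\le D^{-\alpha}
\]
for large $D$. None of the conditions on the size of $D$ involves $r$. \hfill$\blacksquare$

\end{document}
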